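# Correlated Bandit Games with Many Players

Claude

*Autonomous unpublished manuscript*

An agent who watches others experiment may carry on with a project that he would abandon if he were alone. Following Bolton and Harris [2], this is called an encouragement effect. Salomon, Rosenberg and Vieille [10] ask when it arises between two players who operate correlated exponential bandits (Keller, Rady and Cripps [4]) and whose exits are final. Their answer depends on whether public events are good or bad news. In particular, with private payoffs and negative correlation, the game has a unique equilibrium, and this equilibrium exhibits the effect [10, Theorem 4].

That analysis is developed in [9], still for two players. For more players, the closest work is Murto and Välimäki [6], who find the symmetric equilibrium when types are independent given a binary state, hence positively correlated. Klein and Rady [5] and Renault, Solan and Vieille [8] study two players whose decisions are reversible.

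We allow for any number of identical players and any exchangeable prior with full support. With private payoffs, we reach three conclusions.

- One differential equation gives the outcome of every symmetric equilibrium in continuous time, and the limit of the symmetric equilibria in discrete time.
- This outcome exhibits an encouragement effect before the first exit *if and only if* an explicit polynomial takes a negative value on $[1,\infty)$. With three players, this can happen under positive correlation.
- For strictly log-concave priors, a form of negative dependence, *every* Nash equilibrium in continuous time is symmetric. The uniqueness in [10, Theorem 4] thus holds for any number of players. Existence does not, and we determine when it fails.

We also find the range of equilibrium dates of first exit when payoffs are public. With private payoffs, asymmetric equilibria are treated only for strictly log-concave priors.

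## 1 The model

### 1.1 The setup

There are $N\ge2$ players, with discount rate $r>0$. Player $i$ has a safe arm worth $s$ and a risky arm of type $R_i\in\{G,B\}$. A good arm succeeds at an exponential time $\tau_i$ with parameter $\lambda$, and a bad arm never does. The $\tau_i$ are independent given the types. If player $i$ drops out at $\theta_i$, he gets $\gamma e^{-r\tau_i}$ when $\tau_i<\theta_i$, and $se^{-r\theta_i}$ otherwise. We assume $0<s<\gamma\lambda/(\lambda+r)$. A successful player stays forever, so beliefs and plans below are those of unsuccessful players.

Exits are public. Successes are public in the Observed Payoffs (OP) scenario, and private in the Observed Actions (OA) scenario.

Each type profile with $k$ good arms has probability $q_k>0$. The prior is *log-convex* if $q_{k+1}/q_k$ is nondecreasing in $k$, as it is for mixtures of i.i.d. laws. It is *(strictly) log-concave* if this ratio is nonincreasing (strictly decreasing). Log-concavity is the standard notion of negative dependence for exchangeable laws (Pemantle [7]).

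For a list $y$ of likelihood ratios, define $q_k[y]$ by $q_k[\emptyset]=q_k$ and $q_k[y,z]=q_k[y]+zq_{k+1}[y]$. This is symmetric in the entries of the list. Write $z^{(n)}$ for $n$ copies of $z$, and set
$$L(y)=\frac{q_1[y]}{q_0[y]},\qquad \rho[y]=q_0[y]q_2[y]-q_1[y]^2,\qquad \rho(z)=\rho[z^{(N-2)}].$$
Ratios extend by continuity to infinite entries. The number $\rho(1)$ is the covariance of two arms. For $N=2$, the polynomial $\rho(\cdot)$ is the constant $\rho$ of [10], and strict log-concavity means $\rho<0$.

### 1.2 Strategies

Public events divide the play into stages. At the start $t_0$ of a stage, each active unsuccessful player $i$ draws a *plan* in $[t_0,\infty]$ from a distribution $F_i$, which depends measurably on the public history. He drops out at that date unless the stage has ended strictly earlier. As in [10], a player can thus react at once to an event, but not to the absence of one.

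Equilibrium means Nash equilibrium, so continuation strategies are optimal in almost every stage. We identify profiles that agree in almost every stage. A profile is *symmetric* if, in each stage, the $F_i$ coincide.

#### 1.2.1 One-player game

An isolated player drops out when his belief reaches $p_*=rs/(\lambda(\gamma-s))$. We assume $\mathbf P(R_i=G)>p_*$, so this happens at a date $T_*>0$.

Throughout, $x=e^{-\lambda t}$ and $\kappa=p_*/(1-p_*)$. The *odds* of a belief $p$ are $\ell=p/(\kappa(1-p))$, so that $\ell=1$ at $p_*$. In either scenario, the payoff of a player whose odds at date $t$ are $\ell_t$ equals
$$s+\mathbf E\int_0^{\theta_i\wedge\tau_i}e^{-rt}\big(\lambda(\gamma-s)1_{R_i=G}-rs\big)dt
=s+rs\,\mathbf P(R_i=B)\,\mathbf E\Big[\int_0^{\theta_i}e^{-rt}(\ell_t-1)\,dt\,\Big|\,R_i=B\Big].$$
We call the last expectation his *gain*. **Probabilities that enter a player's gain are always conditional on his own arm being bad.** By ignoring the others, a player with odds $\ell$ secures
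$$v(\ell)=\max_{d\ge0}\int_0^de^{-ra}(\ell e^{-\lambda a}-1)\,da .$$
The function $v$ is convex and Lipschitz. It vanishes exactly on $[0,1]$, and $v(\ell)\le(\ell-1)^2/\lambda$.

If the evidence about his $N-1$ opponents has likelihood ratios $y$ (type $G$ against type $B$), a player's odds are
$$\ell(t;y)=xL(y)/\kappa .$$

#### 1.2.2 The Observed Payoffs scenario

After $k$ successes and no exit, the unsuccessful players share a belief $p_k(t)$, with odds $\ell(t;\infty^{(k)},x^{(N-1-k)})$. Let $\tilde{\mathcal P}$ be the problem of a player who sees all the other arms run forever. Let $T_{**}$ be his optimal exit date in the absence of any success.

#### 1.2.3 The Observed Actions scenario

An exit at date $\theta$ has likelihood ratio $e^{-\lambda\theta}$. Let $e$ list these ratios for the players who have left, and let $n$ be the number of active players. The likelihood ratio of player $j$ still being active after date $t$ is his *level*,
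$$z_j(t)=\frac{z_j(t_0-)-\int_{[t_0,t]}e^{-\lambda a}\,dF_j(a)}{1-F_j([t_0,t])}\in[1,\infty],$$
where $z_j(t_0-)$ is his level at the start of the stage. The hazard measure of $F_j$ is $d\alpha_j=dz_j/(z_j-x)$. An infinite level means that the others take $j$ to be successful. We put $F_j=0$ if his initial level is infinite.

We also consider the game $\Gamma_\Delta$, in which exits are allowed only at multiples of $\Delta$ and are observed before the next one.

## 2 Results

Define $T_\phi$ and $T_\psi$ by $\ell(T_\phi;x^{(N-1)})=1$ and $\ell(T_\psi;\infty^{(N-1)})=1$. An outcome exhibits an *encouragement effect* if, with positive probability and before any exit, some player stays active during an interval of time with a belief below $p_*$.

### 2.1 Informational shocks of either sign

With observed payoffs, the players coordinate on an exit date.

**Theorem 1 (OP scenario, any prior)**

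*(a) In every equilibrium, if no arm succeeds, the first exit occurs almost surely in $[T_\phi,T_{**}]$. Each date in this interval is the common exit date in some pure symmetric equilibrium.*

*(b) If $\rho(e^{-\lambda T_\phi})>0$, then $T_{**}>T_\phi$.*

*(c) If the prior is log-concave, then $T_{**}=T_\phi$. In every equilibrium, all unsuccessful players then drop out as soon as their belief is at most $p_*$.*

With observed actions, it is convenient to view the date as a function of the level. A *state* $(t_0,e,z_0)$, with $t_0>0$ and $1\le z_0<\infty$, describes a stage in which all active players start at level $z_0$. Let
$$\ell(t,z)=\ell(t;e,z^{(n-1)}),\qquad \tilde\ell(t,z)=\ell(t;e,z^{(n-2)},x)$$
be the odds before and after one further exit. Define $\Theta_*$ by $\ell(t,z)=e^{\lambda(\Theta_*(z)-t)}$. The value of watching the opponents, per unit of level, is
$$w(t,z)=\frac{(n-1)(1+cx)}{(z-x)(1+cz)}\;v\big(\tilde\ell(t,z)\big),\qquad c=L(e,z^{(n-2)}),$$
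with $w=0$ if $n=1$. A *schedule* is a continuous nondecreasing function $\Theta$ on $[z_0,\infty)$ such that
$$\Theta(z_0)=\max\{t_0,\Theta_*(z_0)\},\qquad\Theta\ge\Theta_*,\qquad\big(1-\ell(\Theta(z),z)\big)\,d\Theta(z)=w(\Theta(z),z)\,dz.\tag{1}$$

Schedules generate the *canonical outcome*. Start from the state $(T_*,\emptyset,1)$ and let the level increase. Level $z$ is crossed at the date $\Theta(z)$ given by the current schedule. Each player $j$ has an independent exponential variable $E_j$ of mean one, and a *mark* $\zeta_j$ defined by
$$\int_1^{\zeta_j}\frac{dz}{z-e^{-\lambda\Theta(z)}}=E_j.\tag{2}$$
If he is still unsuccessful at date $\Theta(\zeta_j)$, he drops out, and a new stage starts from that date and level. We denote by $\sigma_*$ the law of $\Theta(\zeta_j)$ when the first schedule is used throughout.

A *flat* is a maximal nondegenerate interval on which a schedule is constant. A flat with date $t$ and right endpoint $b\le\infty$ is *silent* if
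$$\ell(t;e,y)\le1\quad\text{for all }y\in\{x,b\}^{n-1}.\tag{3}$$
This says that no number of exits along the flat would make a player wish to stay.

**Theorem 2 (OA scenario, any prior)**

*(a) Every state has exactly one schedule.*

*(b) For small $\Delta$, the game $\Gamma_\Delta$ has symmetric equilibria. For any selection of them, the law of $(R_i,\tau_i,\theta_i)_{i\le N}$ converges weakly to the canonical outcome as $\Delta\to0$.*

*(c) In continuous time, every symmetric equilibrium induces the canonical outcome and yields the one-player payoff. Such an equilibrium exists if and only if, almost surely, all flats of the schedules met in the canonical outcome are silent. This always holds for $N=2$.*

### 2.2 Negative informational shocks

At level $z$, a first exit is bad news when $\rho(z)>0$. This sign may change as the play unfolds.

**Theorem 3 (OA scenario, exact criterion)**

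*(a) The canonical outcome exhibits no encouragement effect if and only if $\rho(z)\ge0$ for all $z\ge1$. In that case the first player to drop out holds the belief $p_*$. If moreover $\rho(1)>0$, then $\sigma_*$ is non-atomic with support $[T_*,T_\psi]$.*

*(b) If the prior is log-convex, the continuous-time game has a unique symmetric equilibrium. In no stage does a player stay during an interval of time with a belief below $p_*$.*

The criterion does not involve $r,\lambda,\gamma$ or $s$. For $N=3$ and $(q_k)\propto(8,2,2,1)$, one has $\rho(z)\propto12+4z-2z^2$. The arms are positively correlated, yet there is an encouragement effect.

### 2.3 Positive informational shocks

Under a strictly log-concave prior, every exit is good news. We show that only players with the lowest level are ever willing to leave, so that levels can never separate.

**Theorem 4 (OA scenario, strictly log-concave prior, continuous time)**

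*(a) Every equilibrium is symmetric. Hence there is at most one equilibrium, and its outcome is the canonical one.*

*(b) The canonical outcome exhibits an encouragement effect, and $\sigma_*$ has support $[T_*,\hat T]$ with $T_*<\hat T<T_\phi$. An equilibrium exists if and only if, almost surely, every schedule met with $n\ge2$ is strictly increasing.*

*(c) Let $N\ge3$ and $q_k\propto a_k\xi^k$, where $(a_k)$ is strictly log-concave. Let $\xi_*$ be the value of $\xi$ for which $\mathbf P(R_i=G)=p_*$. There is no equilibrium when $\xi>\xi_*$ is close enough to $\xi_*$. There is exactly one when $\xi$ is large enough.*

For $N=2$, parts (a) and (b), with Theorem 2(c), give back [10, Theorem 4] for priors with full support. When existence fails, Theorem 2(b) still describes symmetric play with short periods. It includes a war of attrition whose duration vanishes with $\Delta$, which recalls the instant sorting of Bulow and Klemperer [3].

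## 3 Proofs

Below, $C$ and $\eta$ denote positive constants that may change from line to line.

### 3.1 Preliminaries

**Lemma 1** *(a) The derivative of $L(y,z)$ in $z$ is $\rho[y]/q_0[y,z]^2$.*

*(b) Log-convexity and (strict) log-concavity pass from $(q_k)$ to $(q_k[y])$. Accordingly, $L$ is nondecreasing, or nonincreasing (strictly decreasing), in each entry.*

*(c) For fixed $y$ and $k\ge0$, the odds $\ell(t;y,x^{(k)})$ are strictly decreasing in $t$.*

*Proof.* Part (a) is a computation. For (b), $q_{k+1}[y,z]/q_k[y,z]$ is a weighted mean of $q_{k+1}[y]/q_k[y]$ and $q_{k+2}[y]/q_{k+1}[y]$. In (c), the belief is the expected fraction of good arms among $k+1$ exchangeable arms, each weighted by $x$. Its derivative in $\log x$ is a positive multiple of a variance. ∎

It follows that $w$ is nonincreasing in $t$. By full support, $L$ is bounded and bounded away from $0$. Hence odds tend to $0$ uniformly as $t\to\infty$, and the equilibrium plans of a stage are bounded.

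Nobody drops out before $T_*$ in an OA equilibrium. Indeed, let $t_1$ be the first point of the supports. A player with an atom at $t_1$ gets the payoff of an isolated player who stops at $t_1$. If there is no atom, so does any player with $t_1$ in his support. We therefore start the first stage at $T_*$.

**The gain from a plan.** In a stage of the OA scenario, let $U_i(\theta)$ be the gain of player $i$ from the plan $\theta$, followed by optimal play. It is left-continuous and of bounded variation. Its jumps are upward and occur at atoms of the opponents.

Let $\ell_i(t)$ be his odds. Let $\omega_i(t)>0$ be $e^{-r(t-t_0)}$ times the probability that no opponent has left by $t$. For an active opponent $k$, let $y_{ik}$ list the likelihood ratios of the $N-2$ other players, and put
$$\beta_{ik}=\ell(t;y_{ik},x),\qquad c_{ik}=L(y_{ik}),\qquad h_{ik}=\frac{1+c_{ik}x}{1+c_{ik}z_k(t-)}\,v(\beta_{ik}).$$
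Thus $\beta_{ik}$ are the odds of $i$ if $k$ alone drops out. By Bayes' rule, away from the dates at which several players have atoms,
$$dU_i\ \ge\ \omega_i(t-)\Big[(\ell_i-1)\,dt+\sum_{k\ne i}h_{ik}\,d\alpha_k\Big].\tag{4}$$
Equality holds wherever his gain in the next stage is the one-player gain.

**Lemma 2** *(a) On any interval $[z_0,b]$, (1) has at most one solution.*

*(b) Consider an unbounded continuous curve from $(t_0,z_0)$, nondecreasing in both coordinates, along which $(1-\ell)^+dt=w\,dz$. Then $z$ is unbounded on it. If it contains a point with $\ell\le1$ at each level $z>z_0$, it consists of a possibly trivial segment at level $z_0$, followed by the graph of a schedule.*

*(c) Assume (3). Let $1\le z<b$, and let $e'$ be $e$ with at most $n-1$ copies of $x$ added. Then the constant $t$ solves (1) on $[z,b)$ for the state $(t,e',z)$.*

*Proof.* (a) Suppose two solutions agree at $a$ and satisfy $\Theta_1>\Theta_2$ on $(a,a')$. On this interval $1-\ell(\Theta_1,z)>0$, and
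$$(1-\ell(\Theta_1,z))\,d\Theta_1=w(\Theta_1,z)\,dz\le w(\Theta_2,z)\,dz=(1-\ell(\Theta_2,z))\,d\Theta_2\le(1-\ell(\Theta_1,z))\,d\Theta_2 .$$
So $d\Theta_1\le d\Theta_2$, a contradiction.

(b) If $z$ were bounded, $\int(1-\ell)^+dt$ would be infinite and $\int w\,dz$ finite. Let $[t^-,t^+]$ be the set of dates at level $z$. If $t^-<t^+$, the equation gives $\ell\ge1$ there, so $t^+\le\Theta_*(z)$. Taking limits from neighbouring levels gives $t^+\ge\Theta_*(z)$, and $t^-\ge\Theta_*(z)$ when $z>z_0$. Hence $t^-=t^+\ge\Theta_*(z)$ for $z>z_0$, and $t^+=\max\{t_0,\Theta_*(z_0)\}$ at $z_0$.

(c) The function $xq_1[e,y]-\kappa q_0[e,y]$ is affine in each entry of $y$. So (3) extends to all $y\in[x,b]^{n-1}$, which gives $\ell\le1$ and $w=0$. ∎

### 3.2 Proof of Theorem 1

Let $V_k(t)$ be the value of $\tilde{\mathcal P}$ after $k$ successes of others. The next success, possibly the player's own, arrives at rate $\mu_k=(N-k)\lambda p_k$, which strictly decreases to $0$. It is worth
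$$\Pi_k=\frac{\gamma+(N-k-1)V_{k+1}}{N-k}>s$$
on average. If $\Pi_k$ is nonincreasing, so is $V_k$. Indeed, a player who starts earlier can use the same total hazard, and reaches each amount of hazard after a shorter delay and at an earlier date. By downward induction, all $V_k$ are nonincreasing.

The marginal payoff from waiting has the sign of $\mu_k(\Pi_k-s)-rs$, which is strictly decreasing. So the payoff is strictly single-peaked in the exit date. It peaks at a date $T^k$ with $p_k(T^k)\le p_*$, and $T_{**}=T^0$. Moreover, $T_{**}>T_\phi$ if and only if $V_1(T_\phi)>s$.

(a) Nobody drops out with a belief above $p_*$, which gives the lower bound. Given the randomizations of the others, any strategy is a policy in $\tilde{\mathcal P}$. If all first plans exceeded some $t>T_{**}$ with positive probability, a player would thus do strictly better by dropping out at $t$.

Conversely, fix $T\in[T_\phi,T_{**}]$. Let all unsuccessful players leave at $T$ if no arm succeeds, and as soon as $t\ge T^k$ after $k\ge1$ successes. Leaving earlier is unprofitable by single-peakedness. A player who stays longer learns nothing more from the others, and his belief is at most $p_*$.

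(b) By Lemma 1(a), $p_1(T_\phi)>p_*$, so $V_1(T_\phi)>s$.

(c) Now $p_k(t)$ is nonincreasing in $k$. Once it is at most $p_*$, all later beliefs in $\tilde{\mathcal P}$ are below $p_*$, so any delay is strictly worse than dropping out. ∎

### 3.3 Proof of Theorem 2

The argument of Step 1 is due to Murto and Välimäki [6], for their prior.

**Step 1: equilibria of $\Gamma_\Delta$.** For small $\Delta$, nobody leaves before $T_*/2$, so $z-x$ is bounded away from $0$ at all relevant dates. Put
$$f_\Delta(\ell)=\int_0^\Delta e^{-ra}(1-\ell e^{-\lambda a})\,da,\qquad \bar v_\Delta(\ell)=\max_{m\ge1}\int_\Delta^{m\Delta}e^{-ra}(\ell e^{-\lambda a}-1)\,da .$$
The one-player gain is $v_\Delta=(\bar v_\Delta-f_\Delta)^+$. The function $\bar v_\Delta$ is convex, nonnegative, and zero on $[0,1]$. We have $f_\Delta\le\Delta$. On bounded sets, $f_\Delta=\Delta(1-\ell)+O(\Delta^2)$ and $\bar v_\Delta=v+O(\Delta)$.

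In a symmetric equilibrium, the gain after any history on the path is $v_\Delta(\ell)$. Indeed, it is optimal to leave at the first date with a positive exit probability, and nothing is learnt from the others before then. Let $\pi$ be the current exit probability, and $\ell'$ the odds once the current exits are observed. Then
$$\pi>0\ \Rightarrow\ \mathbf E\,\bar v_\Delta(\ell')\le f_\Delta(\ell),\qquad\qquad\pi<1\ \Rightarrow\ \mathbf E\,\bar v_\Delta(\ell')\ge f_\Delta(\ell).\tag{5}$$

Conversely, take $\pi=0$ if $\bar v_\Delta(\ell)\ge f_\Delta(\ell)$. Otherwise take the least $\pi$ that gives equality in (5), or $\pi=1$ if there is none. This rule satisfies (5). The bounded function $v_\Delta(\ell)$ solves each player's Bellman equation, and the rule attains it. So the rule is an equilibrium.

**Step 2: one period.** At date $t$, the level rises from $z$ to $z'=z+\delta$, where $1-\pi=(z-x)/(z'-x)$. We may therefore generate the exits by marks as in (2), with all levels in $(z,z']$ crossed at date $t$. The estimates below are uniform over bounded levels.

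The marks of those who leave carry no further information on the types. The odds given any part of the information of the period are a conditional expectation of $\ell'$. If $\pi>0$, Jensen's inequality and (5) thus bound the expectation of $\bar v_\Delta$ at these odds by $\Delta$. We use this twice, for $b\in(z,z']$.

First, reveal who has left with a mark below $b$. Each possible set has probability at least $\eta(b-z)^{n-1}$. Hence
$$v(\ell(t;e,y))\le C\Delta\,(b-z)^{1-n}\qquad\text{for all }y\in\{x,b\}^{n-1}.\tag{6}$$
Second, reveal only the first exit below $b$, if any, and its mark. The probability of no exit is at least $\eta$, since all opponents may be successful. Hence
$$v(\ell(t,b))+\int_z^bw(t,\zeta)\,d\zeta\le C\Delta.\tag{7}$$

Next we show that, if $\pi<1$,
$$\Big|\Delta(1-\ell(t,z))^+-\int_z^{z'}w(t,\zeta)\,d\zeta\Big|\le C(\delta+\Delta)^2.\tag{8}$$
If $\pi=0$, (5) gives $(1-\ell)^+\le C\Delta$, which suffices. If $0<\pi<1$, (5) gives $\Delta(1-\ell)^+=\mathbf E\,\bar v_\Delta(\ell')+O(\Delta^2)$. We split this expectation according to the number of exits.

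- Two or more exits contribute $O(\delta^2)$.
- One exit contributes $\int_z^{z'}w+O(\delta^2+\delta\Delta)$.
- No exit contributes zero unless $\ell(t,z')>1$. In that case $1-\ell(t,z)\le C\delta$, and the contribution is at most $f_\Delta(\ell)\le C(\delta\Delta+\Delta^2)$.

This proves (8). By (7), the left side of (8) is also at most $C\Delta$. It is therefore at most $C\sqrt\Delta\,(\delta+\Delta)$.

**Step 3: one stage.** Start from states that converge to $(t_0,e,z_0)$ as $\Delta\to0$. Follow the history without exits, under any probabilities that satisfy (5). Dates and levels trace a staircase, which is 1-Lipschitz when parametrized by $t+z$. Take a locally uniform limit along a subsequence.

On a bounded range of $t+z$, the errors of Step 2 add up to $O(\sqrt\Delta)$. An incomplete last period adds $O(\Delta)$, by (7). The Stieltjes integrals pass to the limit, so the limit curve satisfies $(1-\ell)^+dt=w\,dz$. By (7), it has a point with $\ell\le1$ at every level above $z_0$.

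Lemma 2(a) and (b) now prove part (a). They also show that the date at which level $z$ is crossed converges to $\Theta(z)$, locally uniformly on $(z_0,\infty)$. As a limit of the rule of Step 1, the schedule is measurable in the state.

**Step 4: the whole play.** Use the same $(R_j,\tau_j,E_j)$ in all games. Almost surely, the $E_j$ are positive and distinct. Also $\tau_j\ne\Theta(\zeta_j)$ almost surely, because $\Theta(\zeta_j)$ does not depend on $\tau_j$. Fix such a realization. We show by induction on the exits that their levels and dates converge. Step 3 applies directly to the first stage.

Suppose convergence holds up to some exit, with limit state $(t_0,e,z_0)$. Along a subsequence, the period containing this exit ends at a level that tends to some $b\in[z_0,\infty]$.

If $b=z_0$, we apply Step 3 from the next period. If $b>z_0$, then (6) shows that (3) holds in the limit, for the players active at the start of that period. By Lemma 2(c), the new schedule equals $t_0$ on $[z_0,b)$. If $b<\infty$, we then apply Step 3 from $(t_0,e,b)$.

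In all cases, the crossing dates in the absence of further exits converge to the schedule. By (2), the following marks and their dates converge, up to and including the next exit. The corresponding decisions eventually coincide with the canonical ones. This proves (b).

**Step 5: continuous time.** Take a symmetric equilibrium. We show by induction on $n$ that the gain in almost every stage is $v(\ell)$, and that play follows the schedule. The case $n=1$ is clear.

Each point $t$ of the common support maximizes $U=U_i$, because either $t$ is an atom or $U$ is continuous at $t$. Nothing is learnt before the first such point. So the gain is $v(\ell(t_0,z_0))$, and that point is $\max\{t_0,\Theta_*(z_0)\}$.

At a point $t$ of the support, a player could wait an arbitrarily short time, see the exits of date $t$, and go on alone. This must yield nothing, so all the odds he might then hold are at most $1$. Thus each jump of the level satisfies (3), and $w=0$ along it. Also $\ell(t,z(t))\le1$, so $U$ would strictly decrease on a gap of the support. Hence the support is an interval, on which $U$ is constant.

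By (4), which holds with equality, the completed graph of $z(\cdot)$ satisfies the assumptions of Lemma 2(b). So plans are distributed as $\Theta(\zeta_j)$, and all flats are silent. Unsuccessful players whose marks lie in the same flat leave together. By Lemma 2(c), they also leave at that date in the canonical outcome, so the two outcomes coincide.

A canonical stage may begin inside such a flat. With positive conditional probability, no further exit occurs before the end $b$ of the flat. If $b<\infty$, the game then enters a stage whose schedule is the part of the canonical one beyond $b$. Since (3) depends only on the date and right endpoint, and is preserved by exits at that date, the flats of these canonical stages are almost surely silent too.

Conversely, assume all flats are almost surely silent, and let plans be distributed as $\Theta(\zeta_j)$. By induction, the gains in later stages are $v(\ell)$, so silent flats create no jump of $U$. By (1) and (4), $U$ increases until $\Theta(z_0)$, is constant until $\Theta(\infty)$, and decreases afterwards. So the profile is an equilibrium, with gain $v(\ell)$.

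Finally, on a flat one has $\ell\le1$ and $w=0$. When $n\le2$, this is (3). ∎

### 3.4 Proof of Theorem 3

(a) In the first stage, $\Theta_*'(z)$ and $\ell-\tilde\ell$ both have the sign of $\rho(z)$. If $\rho\ge0$ on $[1,\infty)$, then $\Theta_*$ is nondecreasing and $w(\Theta_*(z),z)=0$. So $\Theta=\Theta_*$, and the belief stays at $p_*$ from $T_*$ until the first exit. If $\rho(1)>0$, the polynomial $\rho$ has finitely many roots, and $\Theta_*$ increases strictly from $T_*$ to $T_\psi$.

Otherwise, let $z_1=\inf\{z\ge1:\rho(z)<0\}$. By Lemma 2(a), $\Theta=\Theta_*$ on $[1,z_1]$. Put $t_1=\Theta(z_1)$. Since $\rho$ is a polynomial, for $z$ slightly above $z_1$ we have $\rho(z)<0$ and $\max_{[z_1,z]}|\rho|\le2|\rho(z)|$. For such $z$, Lemma 1(a) gives
$$\log\tilde\ell(t_1,z)\ \ge\ \log\ell(t_1,z)+\eta|\rho(z)|\ \ge\ \big(\eta-C(z-z_1)\big)|\rho(z)|\ >\ 0 .$$
So $w(t_1,z)>0$, and (1) forces $\Theta(z)>t_1>\Theta_*(z)$. With positive probability, the players thus spend an interval of time with $\ell<1$ before any exit.

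(b) In every state, $\Theta_*$ is nondecreasing and $\tilde\ell\le\ell$, so $\Theta=\max\{t_0,\Theta_*\}$. The largest odds in (3) are $\ell(t,b)\le1$, so all flats are silent. Theorem 2(c) applies. ∎

### 3.5 Proof of Theorem 4(a)

Consider a stage with $t_0>0$ and arbitrary initial levels in $[1,\infty]$, in which the continuation profile is an equilibrium. The gain of a player with infinite level means his best gain if he is in fact unsuccessful.

Let $m(t)=\min_jz_j(t)$, and call $j$ a *laggard* when $z_j=m$. Let
$$O_i=\{t\in[t_0,\infty):U_i(t+)=\sup U_i\}.$$
This set is closed and contains the support of $F_i$. If $t$ is an atom of $F_i$, or a limit from the left of points of $O_i$, then $U_i(t)=\sup U_i$, and $U_i$ does not jump at $t$.

**Proposition** *(i) If $t\in O_i$, then $z_i(t)=m(t)$.*

*(ii) A player who starts the stage as a laggard gains $v$ of his odds.*

*(iii) If at the start $j$ is a laggard, $z_i>z_j$ and $\beta_{ij}>1$, then the gain of $i$ is positive.*

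By (i), a player who has put any mass on $[t_0,t]$ has level $m(t)$. Levels that start equal therefore remain equal. Since levels determine the $F_i$, Theorem 4(a) follows from (i) and Theorem 2(c).

*Proof of the Proposition.* We use induction on $n$, the case $n=1$ being clear.

We first note that (i) implies (ii) and (iii). For (ii), we may assume that the laggard $j$ has a finite level. Let $t_1$ be the first point of the supports. If some player has an atom at $t_1$, then by (i) so does $j$. Otherwise, (i) shows that $t_1$ is in the support of $F_j$, and $U_j$ is continuous there. In both cases $j$ gains $U_j(t_1)$, which uses no information from the others.

For (iii), suppose $i$ gains $0$. Then $t_0\in O_i$. Moreover $j$ has no atom at $t_0$, since it would be valuable to $i$. This contradicts (i).

It remains to prove (i), given (ii) and (iii) for fewer players. We use the following fact [1, Proposition 3.92]:

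> (BV) If $f$ has bounded variation on an interval, the non-atomic part of $df$ vanishes on every Borel subset of a level set of $f$.

Let $K$ be the support of $d(1/m)$. At all but countably many $t\in K$, $m$ increases immediately to the right of $t$. At such a date, $t\in O_j$ for every laggard $j$.

**Step 1: if $j$ is a laggard at $t-$ and at $t$, then $U_j$ jumps at $t$ only if exactly one player has an atom at $t$.**

Suppose $U_j$ jumps and the set $S$ of players with an atom has at least two elements. Then $j\notin S$. By (ii) and Lemma 1(b), the odds of $j$ exceed $1$ if all of $S$ leave.

Let $k\in S$ wait. With positive probability, exactly the players of $S\setminus\{k\}$ leave. In the next stage $j$ is a laggard, $z_k>z_j$ and $\beta_{kj}>1$. By (iii), $U_k$ jumps at $t$. This is impossible, since $F_k$ has an atom there.

**Step 2: a comparison.** Where $j$ is a laggard and $z_i>z_j$, we have $\ell_i>\ell_j$ and, for the non-atomic parts,
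$$\frac{dU_i}{\omega_i}-\frac{dU_j}{\omega_j}\ \ge\ (\ell_i-\ell_j)\,dt+h_{ij}\,d\alpha_j-h_{ji}\,d\alpha_i.\tag{9}$$
With $\omega_i(t-)$ and $\omega_j(t-)$, this also holds for the atoms at dates where neither $F_i$ nor $F_j$ has one.

Indeed, (4) is an equality for $j$, by (ii). In view of Step 1, it suffices to check that $h_{ik}\ge h_{jk}$ for each third player $k$. Let $y$ list the remaining $N-3$ likelihood ratios. Then $h_{ik}$ and $h_{jk}$ are the values at $z=z_j$ and at $z=z_i$ of
$$\frac x\kappa\cdot\frac{v(\ell(t;y,x,z))}{\ell(t;y,x,z)}\cdot\frac{q_1[y,x,z]}{q_0[y,z_k,z]},$$
where $z_k=z_k(t-)$. The middle factor is nonincreasing in $z$, because $v$ is convex and $v(0)=0$. So is the last factor, because
$$\frac{q_2[y,x]}{q_1[y,x]}\le\frac{q_2[y]}{q_1[y]}\le\frac{q_1[y,z_k]}{q_0[y,z_k]}.$$

**Step 3: let $a\in O_i$ and $\theta>a$, with $F_i((a,\theta))=0$ and $z_i>m$ on $[a,\theta)$. Then $m$ is continuous at $\theta$. If also $F_i(\{\theta\})=0$, then $\theta\notin K$.**

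Suppose one of the conclusions fails, so that $\theta\in K$. Let $(a_1,a_2)$ be a component of $(a,\theta)\setminus K$. Some player $j$ is a laggard throughout it, and $a_2\in K$ lies in the support of $F_j$. Put $I=(a_1,a_2)$ if $F_j$ has an atom at $a_2$, and $I=(a_1,a_2]$ otherwise. Then $F_i(I)=F_j(I)=0$, and $dU_j$ gives nonnegative mass to every terminal segment of $I$.

On $I$, the ratio $\omega_i/\omega_j$ is proportional to $(c_{ij}+1/z_j)/(c_{ij}+1/z_i)$. It is nondecreasing, since $c_{ij}$ is nonincreasing and $z_j<z_i$. Integration by parts gives $\int_I(\omega_i/\omega_j)(t-)\,dU_j\ge0$. By (9), $dU_i(I)>0$.

Up to a countable set, the rest of $(a,\theta]$ is covered by the sets $O_j\cap\{z_j=m\}$. On each of them, (BV) and (9) show that the non-atomic part of $dU_i$ is at least $\omega_i(\ell_i-\ell_j)\,dt$. The atoms of $dU_i$ are nonnegative. Summing, $U_i(\theta+)>U_i(a+)$, which contradicts $a\in O_i$.

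**Phases.** Let $J(t)$ be the set of players $i$ for whom $O_i$ meets $[t_0,t]$. Only they can have put mass on $[t_0,t]$. A *phase* is a maximal interval on which $J$ is constant and nonempty. Phases are closed on the left, and there are finitely many. Put
$$M(t)=\max_{i\in J(t)}z_i(t).$$
We must show that $M=m$.

From the list of levels, delete one copy of $M(t)$ and then the smallest remaining entry. If $y$ is the result, put $\beta(t)=\ell(t;e,y,x)$. Comparing sorted lists and using Lemma 1(b), we see that $\beta$ is nonincreasing on each phase. For the same reason, every laggard $j$ has
$$\ell_j<\beta,\qquad\text{and}\qquad\beta_{jk}\le\beta\quad\text{for all }k\in J\setminus\{j\}.\tag{10}$$

**Step 4: let $t$ belong to a phase that ends at $\bar t\le\infty$. If $m(t)<\infty$ and $\beta(t)\le1$, then $\bar t<\infty$ and $m(\bar t)=m(t)$.**

By (4), (10) and Step 1, a laggard $j$ gains nothing from exits in $(t,\bar t)$. So $U_j$ is continuous and strictly decreasing there, as long as he remains a laggard.

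Take $\varepsilon$ small, and choose $a\in[t,t+\varepsilon)$ with the fewest laggards. By right-continuity, the set of laggards is constant just after $a$. Fix one of them, $j$, and let $\theta\le\bar t$ be maximal such that $j$ is a laggard on $[a,\theta)$. Then $F_j((a,\theta])=0$.

If $\theta<\bar t$, then $j$ is still a laggard at $\theta$ and $U_j$ does not jump there. So $\theta\notin O_j$, and $j$ remains a laggard beyond $\theta$, a contradiction. Hence $\theta=\bar t$. Since $z_j(a)<\infty$, $F_j$ has mass after $a$. So $\bar t<\infty$ and $m(\bar t)=m(a)$. Now let $\varepsilon\to0$.

**Step 5: if $M(\theta-)>m(\theta-)$, then $m$ is continuous at $\theta$.**

Suppose $m$ jumps. Take $i\in J(\theta-)$ with $z_i(\theta-)=M(\theta-)$, and $j$ with $z_j(\theta-)=m(\theta-)$. Then $F_j$ has an atom at $\theta$. By Step 4, $\beta_{ij}(\theta-)=\beta(\theta-)\ge1$.

By Step 3, $O_i$ has no largest point below $\theta$. So it accumulates at $\theta$ from the left, and $U_i$ does not jump at $\theta$. The odds of $i$ are therefore at most $1$ if all his opponents with an atom at $\theta$ leave. By Lemma 1(b), this forces $\beta_{ij}(\theta-)=1$, and no third player has an atom at $\theta$.

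Since $m$ jumps, each third player $k$ thus has $z_k(\theta-)>z_j(\theta-)$. Hence $\beta_{ik}(\theta-)>1$, and $j$ is the only laggard just before $\theta$.

Take $a=\theta-\varepsilon\in O_i$ with $\varepsilon$ small. Considering the event that $k$ alone leaves during $(a,\theta)$, we get
$$0=U_i(\theta)-U_i(a+)\ge-C\varepsilon+\eta F_k((a,\theta)).$$
So $F_k((a,\theta))=O(\varepsilon)$, and $1/z_k$ varies by $O(\varepsilon)$ on $(a,\theta)$. Therefore $\beta_{ij}\le1+O(\varepsilon)$ on this interval.

Now consider player $j$ on $(a,\theta)$.

- An exit of $i$ alone is worth $v(\beta_{ij})=O(\varepsilon^2)$.
- An exit of a third player alone has probability $O(\varepsilon)$, and is worth $o(1)$ by (10).
- Simultaneous exits are worth nothing, by Step 1.
- Waiting costs at least $\eta\varepsilon$, because $\ell_j(\theta-)<\beta_{ij}(\theta-)=1$.

So $U_j(\theta)<U_j(a+)$, which contradicts the atom of $F_j$ at $\theta$.

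**Step 6: a gap between $M$ and $m$ never closes.**

Put $D=1/m-1/M$. Suppose $D(t)>0$ in a phase that ends at $\bar t$. We show that $\bar t<\infty$ and $D(\bar t)>0$. Since there are finitely many phases, this yields a contradiction and proves (i).

If $\beta(t)\le1$, Step 4 applies. Otherwise, let $t'\le\bar t$ be maximal such that $\beta>1$, $D>0$ and $D(\cdot-)>0$ on $(t,t')$. Then $t<t'<\infty$, and $m$ is continuous on $(t,t')$ by Step 5.

Let $\theta\in K\cap(t,t')$, and let $i\in J$ have $z_i(\theta)=M(\theta)$. Then $\theta\in O_i$, since otherwise Step 3 would apply from the last point of $O_i$ before $\theta$. Up to a countable set, $K\cap(t,t')$ is thus covered by the sets
$$O_i\cap O_j\cap\{z_i=M,\ z_j=m\}.$$
On each of them, (BV) and (9) give $h_{ij}\,d\alpha_j\le h_{ji}\,d\alpha_i$ for the non-atomic parts. With $u_j=1/z_j$,
$$h_{ij}\,d\alpha_j=v(\beta)\frac{|du_j|}{\Psi(u_j)},\qquad\text{where }\Psi(u)=\frac{(1-xu)(u+c_{ij})}{1+c_{ij}x}.$$
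The same formula holds with $i$ and $j$ exchanged. Here $v(\beta)>0$. Moreover $\Psi$ is Lipschitz and bounded away from $0$ on $[0,1]$, uniformly in the date.

Let $\nu$ be the non-atomic part of $|d(1/M)|$, whose mass is at most $1$. Applying (BV) to $u_j-1/m$ and $u_i-1/M$, we obtain $|d(1/m)|\le(1+CD)\,\nu$ on $(t,t')$. The jumps of $D$ are upward, so $dD\ge-CD\,\nu$. Gronwall's inequality gives $D(t'-)\ge e^{-C}D(t)>0$, and Step 5 gives $D(t')>0$.

If $t'=\bar t$, we are done. Otherwise, maximality and right-continuity give $\beta(t')\le1$, and Step 4 applies. ∎

### 3.6 Proof of Theorem 4(b) and (c)

(b) Since $\rho(1)<0$, Theorem 3 gives the encouragement effect. The support of $\sigma_*$ is $[T_*,\hat T]$, where $\hat T=\Theta(\infty)>T_*$.

In a stage with $n\ge2$, let $\Lambda(t)=\ell(t;e,x^{(n-1)})$ be the odds if all opponents leave. Define $t_\Lambda$ by $\Lambda(t_\Lambda)=1$. We claim that $\Theta(\infty)<t_\Lambda$ in every such stage of the canonical outcome.

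First, $\Theta(z_0)<t_\Lambda$. If $\Theta(z_0)=\Theta_*(z_0)$, this holds because $\Lambda>\ell=1$ there. Otherwise $\Theta(z_0)$ is the date of the last exit. At that date $\Lambda$ has the same value as in the previous stage, where it exceeds $1$ by induction.

Next, fix $z_1>z_0$ with $\Theta(z_1)<t_\Lambda$. For $z\ge z_1$, we have $1-\ell\ge\eta$ and $\tilde\ell\le\Lambda$ along the schedule. So (1) gives
$$\Theta'(z)\le C\,(t_\Lambda-\Theta(z))^+/z^2 ,$$
and Gronwall's inequality proves the claim.

In the first stage, the claim reads $\hat T<T_\phi$. It also shows that no flat is silent when $n\ge2$. The existence criterion now follows from part (a) and Theorem 2(c).

(c) In the first stage,
$$\tilde\ell(T_*,\infty)=\frac{L(\infty^{(N-2)},e^{-\lambda T_*})}{L(1^{(N-1)})}.$$
As $\xi\downarrow\xi_*$, $T_*$ tends to $0$. Since $N\ge3$, Lemma 1(b) shows that this ratio has a limit below $1$. For $\xi$ close to $\xi_*$, we thus have $w(\Theta(z),z)=0$ for large $z$. The schedule has a flat, and there is no equilibrium.

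Now let $\xi\to\infty$. All estimates are uniform over stages with $n\ge2$. We have $L(y)=\xi L^a(\xi y)$, where $L^a$ is built from $(a_k)$. Along a schedule $\ell\le1$, so $\xi x\le C$. It follows that $w\le C/(\xi z^2)$. Since $\xi x$ is bounded while $\xi z\to\infty$, strict monotonicity of $L^a$ and compactness also give $\tilde\ell\ge(1+\eta)\ell$.

Suppose a stage starts with odds at least $1$, as the first one does. Then $\Theta(z_0)=\Theta_*(z_0)$. Since $\Theta_*$ is decreasing, (1) gives
$$\int_0^{\Theta(\infty)-\Theta(z_0)}(1-e^{-\lambda a})\,da\le C/\xi .$$
So $\Theta(\infty)-\Theta(z_0)\to0$. Also $\Theta_*(z_0)-\Theta_*(\infty)\to0$, because $\xi z_0\to\infty$. Hence $\ell\to1$ along the schedule, and $\tilde\ell>1$ for large $\xi$.

The schedule is then strictly increasing, and the next stage starts with odds above $1$. By induction and part (b), an equilibrium exists. It is unique by part (a). ∎
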